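\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\bar u}
\newcommand{\mean}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Extremal trajectories and average throughput in periodic occupancy models: a convexity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{occupancy model} describes a site that fills in proportion to its vacancy and empties in proportion to its occupancy. Suppose that the inflow and outflow rates are periodic, take values in a compact positive interval, and have prescribed averages in the interior of that interval. For the problem of maximizing the unweighted average throughput, Al-Radhawi, Margaliot and Sontag proved that every Pontryagin extremal has constant occupancy, and hence that constant rates are optimal. We replace their analysis of regular and singular arcs by a short argument: in suitable coordinates the Hamiltonian is a convex parabola minus a square, and a convex parabola has no interior maximum. The same formula yields the optimal value. We also shorten the proof of the theorem of Massas and Margaliot that positive periodic rates cannot outperform their averages in the $n$-site ribosome flow model.
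\end{abstract}

\section{Introduction}

The resources that a cell needs for protein synthesis vary with the cell cycle and with the time of day. Standard models of translation \emph{entrain} to such variations, that is, their state approaches a periodic pattern with the period of the excitation~\cite{MST}. One may then ask whether well-timed oscillations produce more protein than a steady supply of the same resources. We first recall the models, and then describe the known answers and their proofs.

\subsection{Motivation: Occupancy models}

Consider a site with occupancy $x(t)\in[0,1]$, entry rate $u_0(t)$, and exit rate $u_1(t)$. Its dynamics is
\begin{equation}\label{eq:one}
\dot x=u_0(1-x)-u_1x ,
\end{equation}
and its throughput is $u_1x$. Placing $n$ sites in series gives the \emph{Ribosome Flow Model} (RFM)~\cite{RFM}:
\begin{equation}\label{eq:rfm}
\dot x_i=u_{i-1}x_{i-1}(1-x_i)-u_ix_i(1-x_{i+1}),\qquad i=1,\dots,n,
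\end{equation}
with $x_0\equiv1$ and $x_{n+1}\equiv0$. Here the throughput $u_nx_n$ represents the protein production rate.

\subsection{Gain of entrainment}

A system has a \emph{gain of entrainment} if some periodic rates give a larger average throughput than constant rates with the same averages. Sadeghi et al.~\cite{Sad1,Sad2} showed that \eqref{eq:one} has no such gain when $u_1$ is constant, and Katriel~\cite{Kat} gave an elementary proof by completing a square.

Al-Radhawi, Margaliot and Sontag~\cite{AMS} allowed both rates to vary. Their main result is that the occupancy is constant along \emph{every} trajectory that satisfies the Pontryagin Maximum Principle (PMP), and consequently that constant rates are optimal~\cite[Theorems~5 and~6]{AMS}. The proof takes eight lemmas, which describe the singular arcs, confine the state and the adjoint to an interval, and exclude each type of bang-bang arc. They also extended Katriel's argument to two inputs~\cite[Appendix~A.3]{AMS}. That argument identifies the maximizers, but it does not exclude extremals that are not optimal.

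Later work concerns the optimal value in longer chains. Ofir et al.~\cite{Ofir} treated several special cases of \eqref{eq:rfm} using moment identities. Massas and Margaliot~\cite{MM} proved that there is no gain for any $n$ and any continuous positive periodic rates, by means of a weighted dissipation identity, and Zhou~\cite{Zhou} extended this identity to nonlinear vacancy factors. These results do not classify extremals, and we know of no proof of that classification other than the one in~\cite{AMS}.

Here we prove both parts of the main result of~\cite{AMS} from one algebraic identity. The classification of extremals needs no decomposition into arcs, no sign cases for the switching functions, and no bounds on the state or the adjoint. It uses instead the conservation of the Hamiltonian, which is a classical tool, also in scalar periodic control (see, e.g.,~\cite{BRT}). The new step is to evaluate the Hamiltonian at the two times when the difference between the state and the adjoint is largest and smallest.

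Section~\ref{sec:oc} states the optimal control problem and defines its extremals. Section~\ref{sec:one} contains the new proof. Section~\ref{sec:n}, which is independent of it, gives a short proof of the theorem of~\cite{MM}, and Section~\ref{sec:disc} concludes. For completeness, the conservation of the Hamiltonian is verified in the Appendix.

\section{Optimal control formulation}\label{sec:oc}

Fix $T>0$ and $0<\ell<L$. Let $U:=[\ell,L]^2$, and write $\mean{g}:=\frac1T\int_0^Tg(t)\,\mathrm dt$. Solutions of differential equations are absolutely continuous, and the equations hold almost everywhere (a.e.). Equation~\eqref{eq:one} is linear in $x$, with decay rate $u_0+u_1\ge2\ell$. Hence every measurable $u:[0,T]\to U$ determines exactly one solution with $x(0)=x(T)$.

\begin{problem}\label{prob}
Given $\bu_0,\bu_1\in(\ell,L)$, maximize $J(u):=\mean{u_1x}$ over all measurable $u=(u_0,u_1):[0,T]\to U$ with average $\bu=(\bu_0,\bu_1)$, where $x$ solves \eqref{eq:one} and $x(0)=x(T)$.
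\end{problem}

\subsection{Pontryagin's Maximum Principle}

Let $(u,x)$ be admissible for Problem~\ref{prob}. Introduce an adjoint $p:[0,T]\to\R$, a constant multiplier $\mu\in\R^2$ for the two integral constraints, and a constant multiplier $p_0\ge0$ for the objective. The Hamiltonian at time $t$, as a function of the control value $v\in U$, is
\begin{equation}\label{eq:H}
\mathcal H(v,t):=p(t)\bigl(v_0(1-x(t))-v_1x(t)\bigr)+p_0v_1x(t)+\mu\cdot v .
\end{equation}
The pair $(u,x)$ is an \emph{extremal} if there exist $p_0,p,\mu$, not all zero, such that
\begin{align}
&\dot p=(u_0+u_1)p-p_0u_1,\qquad p(0)=p(T),\label{eq:adj}\\
&\mathcal H(u(t),t)=\max_{v\in U}\mathcal H(v,t)\quad\text{for a.e. }t.\label{eq:max}
\end{align}
The PMP~\cite{PMP} asserts that optimal pairs are extremals.

\begin{remark}
In~\cite{AMS}, the integrals of $u_0$ and $u_1$ are additional state variables. Their adjoints are constant and form our vector $\mu$, and our $p_0$ is written there as $p_0/T$. The version of the PMP stated there also requires the Hamiltonian to vanish, which we do not assume. Thus every extremal in the sense of~\cite{AMS} is an extremal in our sense.
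\end{remark}

Since the problem is time-invariant, \eqref{eq:adj} and \eqref{eq:max} imply the usual conservation law.

\begin{proposition}\label{p:const}
Along an extremal, $M:=\max_{v\in U}\mathcal H(v,t)$ is the same for all $t\in[0,T]$.
\end{proposition}

\noindent The standard verification is recalled in the Appendix.

\section{The occupancy model with controlled inflow and outflow}\label{sec:one}

For real numbers $x$ and $q$, let
\[
m:=\frac{q+x}{2},\qquad d:=\frac{q-x}{2}.
\]
Then $xq=m^2-d^2$ and $(1-x)(1-q)=(1-m)^2-d^2$. Multiplying these equations by $v_1$ and $v_0$, respectively, and adding gives
\begin{equation}\label{eq:key}
(1-q)\bigl(v_0(1-x)-v_1x\bigr)+v_1x=v_0(1-m)^2+v_1m^2-(v_0+v_1)d^2 .
\end{equation}
We apply this identity with two choices of $q$. Throughout this section, $c:=\bu_0/(\bu_0+\bu_1)$.

\subsection{Extremal analysis}

\begin{theorem}[{\cite[Theorem~5]{AMS}}]\label{t:ext}
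Every extremal of Problem~\ref{prob} satisfies $x(t)\equiv c$.
\end{theorem}

\begin{proof}
If $p_0=0$, then \eqref{eq:adj} forces $p\equiv0$. Hence $\mu\neq0$, and by \eqref{eq:max} some $u_i$ equals $\ell$ a.e.\ or equals $L$ a.e. This contradicts $\bu_i\in(\ell,L)$. We may therefore scale the multipliers so that $p_0=1$.

Take $q:=1-p$, and extend all functions $T$-periodically. Equations \eqref{eq:one} and \eqref{eq:adj} read $\dot x=u_0-(u_0+u_1)x$ and $\dot q=(u_0+u_1)q-u_0$, so
\begin{equation}\label{eq:m}
\dot m=(u_0+u_1)\,d .
\end{equation}
By \eqref{eq:key}, for all $v\in U$ and all $t$,
\begin{equation}\label{eq:HQ}
\mathcal H(v,t)=Q_v(m(t))-(v_0+v_1)\,d(t)^2,
\end{equation}
where $Q_v(s):=v_0(1-s)^2+v_1s^2+\mu\cdot v$ is strictly convex in $s$.

Let $m_-$ and $m_+$ be the minimum and the maximum of $m$. The continuous function $d$ vanishes at any time when either is attained, since otherwise \eqref{eq:m} would make $m$ strictly monotone near that time. Hence \eqref{eq:HQ} and Proposition~\ref{p:const} give
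\[
Q_v(m_-)\le M\quad\text{and}\quad Q_v(m_+)\le M\qquad\text{for all }v\in U.
\]
If $m_-<m_+$, pick a time $t$ with $m_-<m(t)<m_+$, and a $v\in U$ that maximizes $\mathcal H(\cdot,t)$. Strict convexity yields the contradiction
\[
M=\mathcal H(v,t)\le Q_v(m(t))<\max\{Q_v(m_-),Q_v(m_+)\}\le M .
\]
Thus $m$ is constant, $d\equiv0$, and $x=m-d$ is constant. Averaging \eqref{eq:one} gives $x\equiv c$.
\end{proof}

\subsection{The optimal throughput}

The adjoint of an extremal turns out to make $m$ constant. For an arbitrary control, we can simply choose $q$ so that $m$ is constant. This gives the optimal value without the PMP and without an existence theorem.

\begin{theorem}[{\cite[Theorem~6]{AMS}}]\label{t:val}
The optimal value of Problem~\ref{prob} is
\[
J^*=\frac{\bu_0\bu_1}{\bu_0+\bu_1}.
\]
An admissible control is optimal if and only if $x\equiv c$, that is, if and only if $u_0/\bu_0=u_1/\bu_1$ a.e. In particular, the constant control $u\equiv\bu$ is optimal.
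\end{theorem}

\begin{proof}
In \eqref{eq:key}, take $v=u(t)$ and $q=2c-x(t)$, so that $m=c$ and $d=c-x$. The first term on the left is $(1-2c+x)\dot x$, which has zero average because $x(0)=x(T)$. Hence
\begin{equation}\label{eq:gap}
J(u)=\bu_0(1-c)^2+\bu_1c^2-\mean{(u_0+u_1)(x-c)^2}.
\end{equation}
The first two terms add up to $\bu_0\bu_1/(\bu_0+\bu_1)$. The last average is non-negative, and it vanishes exactly when $x\equiv c$. Finally, $x\equiv c$ solves \eqref{eq:one} exactly when $u_0\bu_1=u_1\bu_0$ a.e.
\end{proof}

\begin{remark}
Formula \eqref{eq:gap} is due to Katriel~\cite{Kat} for constant $u_1$, and to~\cite[Appendix~A.3]{AMS} in general. Both assemble it from two moment identities, whereas here it is the average of \eqref{eq:key}. The value displayed in~\cite[Theorem~6]{AMS} lacks the factor $\bu_1$. This is a misprint, and Appendix~A.3 there has the value given above.
\end{remark}

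\section{Gain of entrainment in the $n$-site model}\label{sec:n}

We now consider \eqref{eq:rfm} with all $n+1$ rates controlled. For constant rates $\bu_0,\dots,\bu_n>0$, the RFM has a unique equilibrium $e\in(0,1)^n$~\cite{MT}. With $e_0:=1$ and $e_{n+1}:=0$, its throughput $R>0$ satisfies
\begin{equation}\label{eq:eq}
R=\bu_i\,e_i(1-e_{i+1}),\qquad i=0,\dots,n.
\end{equation}
The next result was proved for continuous rates in~\cite[Theorem~1]{MM}. It includes the two-site result~\cite[Theorem~7]{AMS}. The idea of our proof is to average each occupancy against the flow through its site. These averages satisfy \eqref{eq:eq} with inequalities in place of equalities.

\begin{theorem}\label{t:n}
Let $u_0,\dots,u_n:[0,T]\to[\ell,L]$ be measurable, with averages $\bu_0,\dots,\bu_n$, and let $x:[0,T]\to[0,1]^n$ solve \eqref{eq:rfm} with $x(0)=x(T)$. Then $J:=\mean{u_nx_n}\le R$, with equality if and only if $x\equiv e$. Moreover, $x\equiv e$ solves \eqref{eq:rfm} if and only if $u_0/\bu_0=\dots=u_n/\bu_n$ a.e.
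\end{theorem}

\begin{proof}
We may assume that $J\ge R$, and we first show that then $J=R$. Let $f_i:=u_ix_i(1-x_{i+1})\ge0$, so that $\dot x_i=f_{i-1}-f_i$. Since $\dot x_i$ and $x_i\dot x_i$ have zero average, every $f_i$ has average $J$, and
\[
y_i:=\mean{f_ix_i}\,/J=\mean{f_{i-1}x_i}\,/J\in[0,1],\qquad i=1,\dots,n.
\]
Let $y_0:=1$ and $y_{n+1}:=0$. Since $f_i^3=u_i\cdot f_ix_i\cdot f_i(1-x_{i+1})$, H\"older's inequality gives $J^3\le\bu_i\cdot Jy_i\cdot J(1-y_{i+1})$, that is,
\begin{equation}\label{eq:holder}
J\le\bu_i\,y_i(1-y_{i+1}),\qquad i=0,\dots,n.
\end{equation}
Comparing with \eqref{eq:eq}, we get
\begin{equation}\label{eq:comp}
e_i(1-e_{i+1})\le y_i(1-y_{i+1}),\qquad i=0,\dots,n.
\end{equation}
Thus $y_i\le e_i$ implies $y_{i+1}\le e_{i+1}$. Starting from $y_0=e_0$, we reach $y_n\le e_n$, so $J\le\bu_ny_n\le\bu_ne_n=R$. This proves the inequality.

Suppose that $J=R$. By \eqref{eq:comp}, $y_{i+1}\ge e_{i+1}$ implies $y_i\ge e_i$. Starting from $y_{n+1}=e_{n+1}$, we obtain $y_i\ge e_i$, and hence $y_i=e_i$, for all $i$. Equality therefore holds in each use of H\"older's inequality, so $f_ix_i$ and $f_i(1-x_{i+1})$ are positive constant multiples of $u_i$ a.e. This means that $x_i^2(1-x_{i+1})$ and $x_i(1-x_{i+1})^2$ are positive constants. Hence $x_i$ is constant, and $x_i\equiv y_i=e_i$. Conversely, $x\equiv e$ gives $J=\bu_ne_n=R$.

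Finally, at $x=e$ we have $f_i=Ru_i/\bu_i$, and the right-hand side of \eqref{eq:rfm} vanishes exactly when all these flows agree.
\end{proof}

\begin{remark}
For $n=1$, \eqref{eq:holder} reads $J/\bu_0\le1-y_1$ and $J/\bu_1\le y_1$. Adding the two gives the bound in Theorem~\ref{t:val} again, with no need to know $c$ in advance.
\end{remark}

\begin{remark}
The relations $\mean{\dot x_i}=\mean{x_i\dot x_i}=0$ also underlie the proofs in~\cite{Kat,AMS,MM}. The proof in~\cite{MM} ends with the inequality $ab(3-a-b)\le1$ for $a,b\ge0$, which is a pointwise relative of our H\"older step. Working with the averages $y_i$ removes the centered variables, the recursively defined weights, and the three cancellation identities that lead up to it there.
\end{remark}

\section{Discussion}\label{sec:disc}

For the one-site model, the classification of extremals and the optimal throughput both come from the difference of squares \eqref{eq:key}. Choosing $q$ from the adjoint and comparing three instants excludes every extremal with non-constant occupancy. Choosing $q$ as the reflection of $x$ about $c$ and averaging gives the optimal value.

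The arguments concern the unweighted problem. With time-varying weights the Hamiltonian need not be conserved, and constant rates can fail to be optimal~\cite{AMS}. For $n\ge2$, Theorem~\ref{t:n} determines the maximizers but says nothing about other extremals. It would be interesting to know whether these must have constant occupancies as well.

\section*{Appendix: Proof of Proposition~\ref{p:const}}

Let $M(t):=\max_{v\in U}\mathcal H(v,t)$. The functions $x$ and $p$ are Lipschitz and $U$ is compact, so $M$ is Lipschitz. Fix $t\in(0,T)$ at which $x$, $p$ and $M$ are differentiable and \eqref{eq:one}, \eqref{eq:adj} and \eqref{eq:max} hold. Almost every $t$ has these properties. The function $s\mapsto M(s)-\mathcal H(u(t),s)$ is non-negative and vanishes at $s=t$, so its derivative there is zero. By \eqref{eq:H}, this gives
\[
\dot M=\dot p\,\bigl(u_0(1-x)-u_1x\bigr)-\bigl((u_0+u_1)p-p_0u_1\bigr)\dot x=\dot p\,\dot x-\dot p\,\dot x=0
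\]
at time $t$. Hence $M$ is constant. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AMS} M.~A. Al-Radhawi, M.~Margaliot, and E.~D. Sontag. Maximizing average throughput in oscillatory biological synthesis systems: an optimal control approach. arXiv:1912.08242. Published, with ``biochemical'' in the title, in \emph{R. Soc. Open Sci.}, 2021. Theorem numbers refer to the preprint.

\bibitem{BRT} T.~Bayen, A.~Rapaport, and F.-Z. Tani. Optimal periodic control for scalar dynamics under integral constraint on the input. \emph{Math. Control Relat. Fields}, 10(3):547--571, 2020.

\bibitem{Kat} G.~Katriel. Optimality of constant inflow for a linear system with a bottleneck entrance. arXiv:1912.05496, 2019.

\bibitem{MST} M.~Margaliot, E.~D. Sontag, and T.~Tuller. Entrainment to periodic initiation and transition rates in a computational model for gene translation. \emph{PLoS ONE}, 9(5):e96039, 2014.

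\bibitem{MT} M.~Margaliot and T.~Tuller. Stability analysis of the ribosome flow model. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 9(5):1545--1552, 2012.

\bibitem{MM} R.~Massas and M.~Margaliot. On the cost of entrainment in protein translation. arXiv:2607.25435, 2026.

\bibitem{Ofir} R.~Ofir, T.~Kriecherbauer, L.~Gr\"une, and M.~Margaliot. On the gain of entrainment in the $n$-dimensional ribosome flow model. \emph{J. R. Soc. Interface}, 20:20220763, 2023.

\bibitem{PMP} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{RFM} S.~Reuveni, I.~Meilijson, M.~Kupiec, E.~Ruppin, and T.~Tuller. Genome-scale analysis of translation elongation with a ribosome flow model. \emph{PLoS Comput. Biol.}, 7(9):e1002127, 2011.

\bibitem{Sad1} M.~Sadeghi, M.~A. Al-Radhawi, M.~Margaliot, and E.~D. Sontag. No switching policy is optimal for a positive linear system with a bottleneck entrance. \emph{IEEE Control Systems Letters}, 2019. arXiv:1905.08872.

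\bibitem{Sad2} M.~Sadeghi, M.~A. Al-Radhawi, M.~Margaliot, and E.~D. Sontag. On the periodic gain of the ribosome flow model. bioRxiv 507988, 2018.

\bibitem{Zhou} H.~Zhou. Gain of entrainment in ribosome flow models with nonlinear steric hindrance: global rigidity and dimension-induced gain. arXiv:2610.10602, 2026.

\end{thebibliography}

\end{document}
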